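# LAWS OF LARGE NUMBERS FOR L-STATISTICS WITHOUT BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Let $L_n=n^{-1}\sum_{i\le n}c_{ni}g(U_{n:i})$, where $U_{n:i}$ are the order statistics of an iid uniform sample and $c_{ni}=n\int_{(i-1)/n}^{i/n}J\,d\lambda$. For a summable $J\ge0$ and a Borel $g\ge0$, we find necessary and sufficient conditions for $L_n$ to converge to the finite limit $\int_0^1Jg\,d\lambda$, in probability and almost surely. One of the two functions is assumed to be *thick*, as every locally bounded piecewise monotone function is; the other is arbitrary. The same conditions yield the two laws for all signed pairs dominated by the given one. In particular, for scores with power bounds neither monotonicity nor bounded variation of $g$ is needed. The criterion for the strong law can fail when neither function is thick.

**Key words:** Order statistics, $L$-statistics, Weak and Strong Laws of Large Numbers, Uniform Integrability.

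**AMS subject classifications:** 60F15, 60F05, 62G30.

## 1. Introduction

Early versions of the strong law of large numbers (SLLN) for $L$-statistics are due to Wellner [13], Helmers [6] and Sen [12]. Van Zwet [16] proved it whenever the score function $J$ and the function $g$ belong to conjugate Lebesgue spaces. Mason [9] considered the statistic $n^{-1}\sum_i(i/n)^{p-1}g(U_{n:i})$ with $p>0$ and a nonnegative nonincreasing $g$. He showed that it obeys the SLLN exactly when

$$\int_0^1t^{p-1}g(t)\,dt<\infty\quad\text{and}\quad\int_0^1g^{1/p}(t)\,dt<\infty. \tag{1.1}$$

Norvaiša [10, Theorem 6.1] treated functions $g$ of locally bounded variation. He deduced both the SLLN and the weak law (WLLN) from laws of large numbers for the empirical distribution function (df) in a quasi-Banach function space. When $|J(t)|\le Ct^{p-1}(1-t)^{q-1}$, his theorem gives conditions of the form (1.1) on the total variation function of $g$ [10, Corollary 6.2]. Necessity for the WLLN is not settled there. The later work known to us relaxes independence [1, 2, 5] or concerns monotone $g$ [3, 15].

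Here we characterize both laws for iid samples and nonnegative $J$ and $g$, assuming only that one of the two functions has no narrow spikes. We call such a function thick. For a thick score, $g$ may be unbounded on every interval, so that it has no monotone majorant and integration by parts is unavailable. The conditions are deterministic, and involve only the product of $g$ with an average of $J$ over the range in which the empirical df fluctuates.

Both laws come from one maximal inequality. To prove it, we examine each observation at the finest admissible scale on which its rank is under control, in the spirit of adaptive chaining [11]. The reduction to large values of $g$ is van Zwet's [16], and the necessity proof uses the idea of Jeulin's lemma [7]. The form of the answer, in which the strong law amounts to the weak law and one series condition, has a precedent for sums of independent vectors in Kuelbs and Zinn [8].

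## 2. Results

Let $\lambda$ be Lebesgue measure on $T=(0,1)$, and let $U_1,U_2,\dots$ be iid with law $\lambda$. Write $\mathbb G_n$ for the empirical df of $U_1,\dots,U_n$, and put $V_n(s)=U_{n:\lceil ns\rceil}$. For a summable $J$ and a real Borel function $g$ on $T$, set

$$c_{ni}(J)=n\int_{(i-1)/n}^{i/n}J\,d\lambda,\qquad L_n(J,g)=\frac1n\sum_{i=1}^nc_{ni}(J)g(U_{n:i})=\int_TJ\,g(V_n)\,d\lambda .$$

We say that $L_n(J,g)$ satisfies the SLLN (the WLLN) if $Jg$ is summable and $L_n(J,g)\to\int_TJg\,d\lambda$ almost surely (in probability). An iid sample with an arbitrary df $F$ is covered by replacing $g$ with $g\circ F^{-1}$.

Put $d(t)=t\wedge(1-t)$. A Borel function $f:T\to[0,\infty)$ is *thick* if there is $\gamma\in(0,1]$ such that, for almost every $t\in T$,

$$\lambda\{s:|s-t|<r,\ f(s)\ge\gamma f(t)\}\ge\gamma r\quad\text{for all }0<r\le d(t). \tag{2.1}$$

Every nonnegative function which is bounded on compact subsets of $T$ and has finitely many intervals of monotonicity is thick (Lemma 3.2). No rate of growth or decay at $0$ and $1$ is imposed.

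Throughout, $w$ and $h$ are finite nonnegative Borel functions on $T$, and $w$ is summable. They serve as majorants of $|J|$ and $|g|$. For real $x>0$ and $t\in T$, define

$$\delta_x(t)=\sqrt{\frac{d(t)}x}\vee\frac1x,\qquad I_x(t)=\{s\in T:|s-t|<\delta_x(t)\},$$

$$w_x(t)=\frac1{2\delta_x(t)}\int_{I_x(t)}w\,d\lambda,\qquad Z_x(t)=h(t)w_x(t).$$

The two conditions are

$$\{Z_n\wedge n:\ n\ge1\}\ \text{ is uniformly integrable on }(T,\lambda), \tag{2.2}$$

$$\sum_{n\ge1}\lambda\{Z_n>\epsilon n\}<\infty\quad\text{for every }\epsilon>0. \tag{2.3}$$

**Theorem 2.1:** *Suppose that at least one of $w$ and $h$ is thick. Then $L_n(w,h)$ satisfies:*

(1) *the WLLN if and only if (2.2) holds;*

(2) *the SLLN if and only if (2.2) and (2.3) hold.*

*Moreover, for every Borel $g$ with $|g|\le h$,*

$$\sup_{|J|\le w}\Big|L_n(J,g)-\int_TJg\,d\lambda\Big|=\int_Tw\,|g(V_n)-g|\,d\lambda\longrightarrow0 \tag{2.4}$$

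*in probability under (2.2), and almost surely under (2.2) and (2.3).*

**Remark:** For iid data and $J\ge0$, this contains Theorem 6.1 of [10]. The hypotheses of that theorem involve $g$ only through its total variation function $v(g)$, so they also give the law for $|v(g)|$. The function $h=|v(g)\circ F^{-1}|$ is first nonincreasing and then nondecreasing, hence thick. By necessity, those hypotheses imply ours for $w=J$. Theorem 2.1 does not address dependent data, or laws which hold only through cancellation in a signed score.

For power bounds, the total variation function in [10, Corollary 6.2] can be replaced by $|g|$ itself.

**Corollary 2.2:** *Let $w(t)=t^{p-1}(1-t)^{q-1}$ with $0<p,q<\infty$, let $|J|\le Cw$, and let $g$ be any real Borel function on $T$. Then $L_n(J,g)$ satisfies:*

(1) *the WLLN if $\int_Tw|g|\,d\lambda<\infty$;*

(2) *the SLLN if, in addition, $\int_0^{1/2}|g|^{1/p}d\lambda<\infty$ in the case $p>1$, and $\int_{1/2}^1|g|^{1/q}d\lambda<\infty$ in the case $q>1$.*

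*For $J=w$ and $g\ge0$ these conditions are also necessary.*

For a trimmed mean, the theorem determines how large $g$ may be just outside the retained range.

**Corollary 2.3:** *Let $J=\mathbb 1_{(\alpha,\beta)}$ with $0<\alpha<\beta<1$, let $\Delta(t)$ be the distance from $t$ to $[\alpha,\beta]$, and let $g\ge0$ be a real Borel function. Then $L_n(J,g)$ satisfies:*

(1) *the WLLN if and only if $\int_\alpha^\beta g\,d\lambda<\infty$ and $\int_{\{0<\Delta\le n^{-1/2}\}}(g\wedge n)\,d\lambda\to0$;*

(2) *the SLLN if and only if $\int_T(g\wedge\Delta^{-2})\,d\lambda<\infty$, where $0^{-2}=\infty$.*

The thickness assumption cannot simply be omitted.

**Proposition 2.4:** *There are $w$ and $h$ satisfying (2.2) and (2.3) for which $L_n(w,h)$ does not satisfy the SLLN.*

Sections 3 and 4 collect the analytic and the probabilistic tools. Sufficiency in Theorem 2.1 is proved in Section 5, and necessity in Section 6. The other statements are proved in Section 7.

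In Sections 3–6, $c$ and $C$ denote positive constants which depend at most on $\gamma$ and may change from line to line. Setting a thick function equal to zero on a Borel null set, we may and do assume that (2.1) holds for every $t$.

## 3. Local Averages and Thick Functions

**Lemma 3.1:**

(1) *If $x\le y$, then $\sqrt{y/x}\,\delta_y\le\delta_x\le(y/x)\delta_y$. The ratio $w_x/x$ is nonincreasing in $x$ and tends to zero uniformly on $T$ as $x\to\infty$. For $x\le1$ we have $w_x=xw_1$.*

(2) *If $s\in I_x(t)$, then $\frac12\delta_x(t)\le\delta_x(s)\le\frac32\delta_x(t)$. Also*

$$\int_T\frac{\mathbb 1\{s\in I_x(t)\}}{2\delta_x(t)}\,dt\le3,\qquad s\in T. \tag{3.1}$$

(3) *The sequence $\{w_n\}$ is uniformly integrable.*

(4) *Condition (2.2) implies that $\int_Twh\,d\lambda<\infty$ and that $n\lambda\{Z_n>\epsilon n\}\to0$ for every $\epsilon>0$.*

**Proof:** The inequalities in (1) follow from the definition. As $x$ grows, $x\delta_x\ge1$ is nondecreasing, while the intervals $I_x(t)$ decrease and their lengths tend to zero uniformly. For $x\le1$ we have $\delta_x=1/x$ and $I_x(t)=T$. This proves (1).

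The function $\delta_x$ is Lipschitz with constant $1/2$, which gives the first claim in (2). Hence the integrand in (3.1) is at most $3/(4\delta_x(s))$, and it vanishes unless $|t-s|<2\delta_x(s)$.

The map $w\mapsto w_n$ does not increase the supremum norm, and by (3.1) it has norm at most $3$ in $\mathbb L_1$. Splitting $w$ into a bounded part and a part with small integral gives (3).

By Lebesgue's differentiation theorem, $Z_n\wedge n\to wh$ almost everywhere. Fatou's lemma gives the first claim in (4). For the second, take $\epsilon<1$ and note that $\epsilon n\lambda\{Z_n>\epsilon n\}$ is at most the integral of $Z_n\wedge n$ over $\{Z_n\wedge n>\epsilon n\}$. $\square$

**Lemma 3.2:** *A thick function is bounded on compact subsets of $T$. A nonnegative function with this boundedness property is thick if finitely many points cut $T$ into intervals on which it is monotone.*

**Proof:** If $f$ is thick and $d(t)\ge r$, then $\lambda\{f\ge\gamma f(t)\}\ge\gamma r$. Since $f$ is finite, this bounds $f(t)$.

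For the second claim, by symmetry consider $t$ in a piece $(a,b)$ on which $f$ is nondecreasing. If $b=1$, then $f\ge f(t)$ on $(t,t+r)$. If $b<1$, fix $b'\in(a,b)$ such that $f\ge f(b-)/2$ on $(b',b)$. Then $f\ge f(t)/2$ on $(t\wedge b',b)$. This interval meets $(t-r,t+r)$ in length at least $r\wedge(b-b')\ge(b-b')r$. As there are finitely many pieces, one $\gamma$ serves for all. $\square$

For an integer $i\ge0$, the points $\frac12v^24^{-i}$, $0\le v\le2^i$, and their reflections about $1/2$ cut $T$ into open intervals. We call them *cells of level $i$*. Each cell splits into two *children* of level $i+1$. Almost surely no observation is an endpoint of a cell.

The $v$-th cell $Q$ from the nearer end of $T$ has length $|Q|=(v-\frac12)4^{-i}$. It is an *edge cell* if $v\le3$ and an *inner cell* otherwise. Let $Q^+$ be the open interval spanned by $Q$ and its neighbors of the same level. Put

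$$Q^*=\{s\in T:\operatorname{dist}(s,Q^+)<|Q|\},\qquad\omega(Q)=\int_{Q^*}w\,d\lambda,\qquad m_i=4^{i-5}.$$

**Lemma 3.3:** *If $Q$ has level $i$, then*

$$\omega(Q)\le C|Q|\,w_{m_i}(t),\qquad t\in Q^+. \tag{3.2}$$

*If $Q$ is inner, then $d\ge|Q|/2$ on $Q^+$, and both neighbors of $Q$ have length at least $|Q|/2$.*

**Proof:** On the closure of the $v$-th cell we have $\frac12(v-1)^24^{-i}\le d\le\frac12v^24^{-i}$, whence $|Q|/2\le\delta_{4^i}\le2|Q|$. Neighboring lengths differ by a factor of at most $3$, and $|Q^+|\le4|Q|$. Thus $|Q|/6\le\delta_{4^i}\le6|Q|$ on $Q^+$. Lemma 3.1(1) gives $5|Q|\le\delta_{m_i}(t)\le C|Q|$ for $t\in Q^+$. Therefore $Q^*\subset I_{m_i}(t)$, and (3.2) follows.

The last two claims hold because $(v-2)^2\ge v-\frac12$ and $v-\frac32\ge\frac12(v-\frac12)$ for $v\ge4$. $\square$

## 4. Empirical Distribution Functions

The first lemma is essentially due to van Zwet [16].

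**Lemma 4.1:** *If $f$ is bounded and Borel, then $\int_Tw|f(V_n)-f|\,d\lambda\to0$ almost surely.*

**Proof:** For $f_0$ continuous on $[0,1]$,

$$\int_T|f(V_n)-f|\,d\lambda\le\frac1n\sum_{j\le n}|f-f_0|(U_j)+\sup_T|f_0(V_n)-f_0|+\int_T|f-f_0|\,d\lambda .$$

By the classical SLLN and the Glivenko–Cantelli theorem, the right side tends almost surely to $2\int_T|f-f_0|\,d\lambda$, which can be made arbitrarily small. This settles the case of bounded $w$. The general case follows by truncating $w$, since $f$ is bounded. $\square$

By *block $k$*, $k\ge0$, we mean the integers $4^k\le n<4^{k+1}$. A cell $Q=(a,b)$ is *quiet* in block $k$ if $(\mathbb G_n(a),\mathbb G_n(b))\subset Q^+$ for all $n$ in the block. Otherwise it is *noisy*. For a quiet cell and $n$ in the block,

$$\{s:V_n(s)\in Q\}\subset Q^+\quad\text{up to one point.} \tag{4.1}$$

**Lemma 4.2:** *Conditionally on the values of any two or fewer given observations, a fixed cell of level $i$ is noisy in block $k$ with probability at most $C\exp(-c4^{k-i})$.*

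**Proof:** We may assume that $\mu=4^{k-i}\ge16$. Suppose the cell is noisy. Then it has an endpoint $x$ with $d(x)=\frac12v^24^{-i}$, $v\ge1$, such that $|\mathbb G_n(x)-x|>\frac12v4^{-i}$ for some $n$ in the block. Thus

$$\Big|\sum_{j\le n}(\mathbb 1\{U_j\le x\}-x)\Big|>v\mu/2 .$$

After the conditioned terms are deleted, the sum still exceeds $v\mu/4$ in absolute value.

For independent centered variables bounded by $1$ and with total variance at most $b$, the probability that some partial sum exceeds $a$ in absolute value is at most $2\exp\{-a^2/(2a+2b)\}$ (see [4]). Taking $a=v\mu/4$ and $b=4^{k+1}d(x)=2v^2\mu$, we get the bound $2e^{-\mu/72}$ for each endpoint. $\square$

For necessity we need a lower bound. Put

$$\kappa_n(s,t)=n\binom{n-1}{i-1}t^{i-1}(1-t)^{n-i},\qquad i=\lceil ns\rceil .$$

Then $\kappa_n(s,\cdot)$ is the density of $V_n(s)$. If $\rho_n(t)$ is the rank of $t$ among $U_1,\dots,U_{n-1},t$, we also have $\kappa_n(s,t)=n\Pr(\rho_n(t)=\lceil ns\rceil)$.

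**Lemma 4.3:** *If $d(t)\ge1/(8n)$ and $s\in I_n(t)$, then $\kappa_n(s,t)\ge c/\delta_n(t)$.*

**Proof:** The case $n=1$ is trivial. Otherwise put $\nu=n-1$, $j=\lceil ns\rceil-1$, $z=j/\nu$ and $\sigma=n\delta_n(t)\ge1$. The assumptions give

$$|j-\nu t|\le3\sigma,\qquad\nu t(1-t)\ge\sigma^2/32,\qquad\nu d(z)\le4\sigma^2 .$$

By Stirling's formula,

$$\binom\nu jz^j(1-z)^{\nu-j}\ge c(1+\nu d(z))^{-1/2}\ge c/\sigma .$$

Replacing $z$ by $t$ on the left multiplies it by $e^{-\nu D}$, where

$$D=z\log\frac zt+(1-z)\log\frac{1-z}{1-t}\le\frac{(z-t)^2}{t(1-t)} .$$

Hence $\nu D\le288$, and $\kappa_n(s,t)\ge cn/\sigma$. $\square$

## 5. Sufficient Conditions for $L$-Statistics

Assume that $w$ or $h$ is thick with constant $\gamma$. If both are, use either one throughout. Fix $\epsilon\in(0,1)$ and $M>0$, and put

$$h^{(M)}=h\mathbb 1\{h>M\},\qquad f_i=(Z_{m_i}\wedge m_i)\mathbb 1\{h>\gamma M\},$$

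$$\ell(t)=\min\{i\ge0:Z_{m_i}(t)\le\epsilon m_i\},\qquad A_i=\{h>M,\ \ell\le i\}.$$

By Lemma 3.1(1), $\ell$ is finite and $f_i=Z_{m_i}\le\epsilon m_i$ on $A_i$.

**Proposition 5.1:** *Suppose that $\int_Tf_i\,d\lambda\le\epsilon$ for all $i\ge0$. There is a constant $K$, depending only on $\gamma$, such that for all $k\ge0$*

$$\Pr\Big(\max_{4^k\le n<4^{k+1}}L_n(w,h^{(M)})>K\epsilon\Big)\le C4^k\int_T\exp(-c4^{k-\ell(t)})\,dt. \tag{5.1}$$

**Proof:** Fix $k$ and put $N=4^{k+1}$. Below, $n$ ranges over block $k$, and "quiet" and "noisy" refer to this block.

*Step 1: the contribution of a quiet cell.* For a cell $Q$ of level $i$, define

$$b(Q)=\begin{cases}\epsilon,&Q\text{ an edge cell},\\[2pt] \int_{Q^+}f_i\,d\lambda,&Q\text{ inner, }h\text{ thick},\\[2pt] 4^{-k}\sum_{j\le N}(f_i\mathbb 1_{Q\cap A_i})(U_j),&Q\text{ inner, }w\text{ thick}.\end{cases}$$

We claim that, with $C_1$ depending only on $\gamma$,

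$$L_n(w,h\mathbb 1_{Q\cap A_i})\le C_1b(Q)\quad\text{if }Q\text{ is quiet.} \tag{5.2}$$

By (3.2),

$$h(t)\omega(Q)/|Q|\le Cf_i(t)\le C\epsilon m_i,\qquad t\in Q\cap A_i. \tag{5.3}$$

By (4.1), the left side of (5.2) is at most $\omega(Q)\sup_{Q\cap A_i}h$, where $\sup\emptyset=0$. For an edge cell $|Q|m_i\le1$, so (5.2) follows from (5.3).

Let $Q$ be inner and $h$ thick, and take $t\in Q\cap A_i$. By Lemma 3.3 and (2.1) with $r=|Q|/2$, there is a set $S\subset Q^+$ with $\lambda(S)\ge\gamma|Q|/2$ on which $h\ge\gamma h(t)>\gamma M$. By (3.2), $Z_{m_i}\ge ch(t)\omega(Q)/|Q|$ on $S$. By (5.3), $m_i$ has a lower bound of the same form. Therefore $\int_Sf_i\,d\lambda\ge ch(t)\omega(Q)$, which gives (5.2).

Let $Q$ be inner and $w$ thick. For $s\in Q^+$, (2.1) with $r=|Q|/2$ gives $\gamma^2w(s)|Q|/2\le\omega(Q)$. By (4.1), the left side of (5.2) is at most

$$\frac{C\omega(Q)}{n|Q|}\sum_{j\le n}(h\mathbb 1_{Q\cap A_i})(U_j),$$

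and (5.3) again gives (5.2).

*Step 2: the choice of scales.* Let $\mathcal Q_i$ be the set of cells of level $i$, and put

$$B_i=\sum_{Q\in\mathcal Q_i}b(Q),\qquad D_i=\sum_{l<i}\ \sum_{Q\in\mathcal Q_l}b(Q)\,\mathbb 1\{Q\text{ has a noisy child}\}.$$

Suppose that, for every $j\le N$, the cell of level $\ell(U_j)$ containing $U_j$ is quiet. Put $i^*=\max_{j\le N}\ell(U_j)$.

For $j\le N$ with $h(U_j)>M$, let $l$ be the largest level not exceeding $i^*$ at which the cell containing $U_j$ is quiet. Then $l\ge\ell(U_j)$, so $U_j\in A_l$. Moreover, either $l=i^*$ or this cell has a noisy child. Summing (5.2) over the cells so obtained, we get

$$L_n(w,h^{(M)})\le C_1(B_{i^*}+D_{i^*}). \tag{5.4}$$

Let $C_2$ be a constant to be chosen. For $j\le N$, let $\mathcal E_j$ be the event that, with $i=\ell(U_j)$, one of the following occurs:

(a) the cell of level $i$ containing $U_j$ is noisy;

(b) $D_i>\epsilon$;

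(c) $B_i>C_2\epsilon$.

Since $i^*=\ell(U_j)$ for some $j$, (5.4) shows that the event in (5.1), with $K=C_1(C_2+1)$, is contained in $\bigcup_{j\le N}\mathcal E_j$. It remains to prove

$$\Pr(\mathcal E_j\mid U_j)\le C\exp(-c4^{k-\ell(U_j)}). \tag{5.5}$$

*Step 3: proof of (5.5).* Condition on $U_j$, so that $i=\ell(U_j)$ is fixed. The bound is trivial if $i>k$, so let $\mu=4^{k-i}\ge1$. Lemma 4.2 handles (a).

Consider (b). There are at most six edge cells of a level $l$, and the intervals $Q^+$ of that level cover each point at most three times. Hence the deterministic numbers $b(Q)$ of level $l$ sum to at most $9\epsilon$. In the random $b(Q)$ of a level $l<i$, the term with index $j$ vanishes, because $U_j\notin A_l$. For a term with index $j'\ne j$, we condition also on $U_{j'}$. Applying Lemma 4.2 to the two children of each cell, we obtain in both cases

$$E(D_i\mid U_j)\le C\epsilon\sum_{l<i}\exp(-c4^{k-l-1})\le C\epsilon e^{-c\mu}.$$

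Markov's inequality gives the required bound for (b).

Consider (c). If $h$ is thick, then $B_i\le9\epsilon$. If $w$ is thick, put $\xi_{j'}=(f_i\mathbb 1_{A_i})(U_{j'})/(\epsilon4^i)$. These variables are independent, take values in $[0,1]$, and have means at most $4^{-i}$. Since $e^x\le1+2x$ on $[0,1]$,

$$E\exp\Big(\sum_{j'\le N,\ j'\ne j}\xi_{j'}\Big)\le e^{8\mu}.$$

So this sum exceeds $9\mu$ with probability at most $e^{-\mu}$. If it does not, then $\xi_j\le1\le\mu$ gives

$$B_i\le6\epsilon+4^{-k}\cdot\epsilon4^i\cdot10\mu=16\epsilon .$$

Thus (5.5) holds with $C_2=16$. $\square$

**Proof of Theorem 2.1, sufficiency:** Assume (2.2) and fix $\epsilon\in(0,1)$. By Lemma 3.1, $wh$ is summable and $\{Z_{m_i}\wedge m_i:i\ge0\}$ is uniformly integrable. Choose $M$ so large that $\int_Twh^{(M)}d\lambda\le\epsilon$ and $\int_Tf_i\,d\lambda\le\epsilon$ for all $i$.

The right side of (5.1) equals $C\sum_{i\ge0}a_i\theta_{k-i}$, where

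$$a_i=4^i\lambda\{\ell=i\},\qquad\theta_v=4^v\exp(-c4^v),\qquad\sum_{v\in\mathbb Z}\theta_v<\infty .$$

For $i\ge1$ we have $a_i\le4^i\lambda\{Z_{m_{i-1}}>\epsilon m_{i-1}\}$. Lemma 3.1(4) gives $a_i\to0$, so the right side of (5.1) tends to zero as $k\to\infty$.

The terms in (2.3) are nonincreasing by Lemma 3.1(1). If (2.3) holds, Cauchy condensation therefore gives $\sum a_i<\infty$, and the right side of (5.1) is summable in $k$. By the Borel–Cantelli lemma, almost surely $L_n(w,h^{(M)})\le K\epsilon$ for all large $n$.

Finally, let $|g|\le h$ and $f=g\mathbb 1\{h\le M\}$. Then

$$\int_Tw|g(V_n)-g|\,d\lambda\le\int_Tw|f(V_n)-f|\,d\lambda+L_n(w,h^{(M)})+\epsilon .$$

Lemma 4.1 applies to $f$, and $K$ does not depend on $\epsilon$. This proves the convergence in (2.4) in both modes. The supremum in (2.4) is attained at $J=w\operatorname{sign}(g(V_n)-g)$. $\square$

## 6. Necessary Conditions for $L$-Statistics

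Again let $w$ or $h$ be thick with constant $\gamma$. We repeatedly use the elementary implication

$$0\le X\le a<\infty,\quad EX\ge\theta a\quad\Longrightarrow\quad\Pr(X\ge\theta a/2)\ge\theta/2, \tag{6.1}$$

valid for $0<\theta\le1$. In this section $m=16n$ and $T_n=\{t:d(t)\ge1/(4n)\}$. Note that $\delta_m\le d/2$ on $T_n$ and that $4\delta_m\le\delta_n\le16\delta_m$ on $T$.

Put $H_n=T$ if $w$ is thick, and $H_n=T\setminus T_n$ otherwise. Let $W_n(t)=c_{n,\rho_n(t)}(w)$. This is the weight which the $n$-th observation receives if it equals $t$.

**Lemma 6.1:** *There is $c_0>0$, depending only on $\gamma$, such that $\Pr(W_n(t)\ge c_0w_m(t))\ge c_0$ for all $n$ and all $t\in H_n$.*

**Proof:** If $t<1/(4n)$, then $I_m(t)\subset(0,1/n)$ and $\delta_m(t)\ge1/m$, so $w_m(t)\le8c_{n1}(w)$. Also $\Pr(\rho_n(t)=1)\ge3/4$. The other end of $T$ is symmetric.

Now let $t\in T_n$ and let $w$ be thick. Choose $s\in I_m(t)$ with $w(s)\ge w_m(t)$. Since $d(s)\ge\delta_m(t)$, we may apply (2.1) at $s$ with $r=\delta_m(t)$. This gives a set $S\subset I_n(t)$ with $\lambda(S)\ge c\delta_n(t)$ on which $w\ge\gamma w_m(t)$.

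The variable $X=c_{n,\rho_n(t)}(\mathbb 1_S)$ lies in $[0,1]$, and $W_n(t)\ge\gamma w_m(t)X$. By Lemma 4.3, $EX=\int_S\kappa_n(u,t)\,du\ge c$. Now apply (6.1). $\square$

**Lemma 6.2:** *Let $h$ be thick and $t\in T_n$. There is a set $S$ with $\lambda(S)\ge\gamma/m$ such that $h\ge\gamma h(t)$ and $Z_n\ge\gamma Z_m(t)/24$ on $S$, and*

$$\Pr(V_n(s)\in S)\ge c\quad\text{for every }s\in I_m(t).$$

**Proof:** Take $S=\{u\in I_m(t):h(u)\ge\gamma h(t)\}$, so that $\lambda(S)\ge\gamma\delta_m(t)\ge\gamma/m$. For $u\in S$ we have $d(u)\ge1/(8n)$, and Lemma 3.1 gives

$$2\delta_m(t)\le\delta_n(u)\le24\delta_m(t).$$

Hence $I_m(t)\subset I_n(u)$ and $w_n(u)\ge w_m(t)/24$. By Lemma 4.3, $\kappa_n(s,u)\ge c/\delta_m(t)$ for $s\in I_m(t)$. Integrate over $u\in S$. $\square$

**Proof of Theorem 2.1, necessity:** Suppose that $L_n(w,h)$ satisfies one of the two laws. By Lemma 4.1, for every $M$ and in the same mode of convergence,

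$$L_n(w,h^{(M)})\to\eta_M:=\int_Twh^{(M)}d\lambda. \tag{6.2}$$

Note that $\eta_M\to0$ as $M\to\infty$.

*I. The WLLN implies (2.2).* Put

$$f=(Z_m\wedge n)\mathbb 1_{H_n}\mathbb 1\{h>M\},\qquad\alpha_n=\int_Tf\,d\lambda .$$

Let $\chi_j$ be the indicator that the weight $c_{ni}(w)$ attached to the rank of $U_j$ is at least $c_0w_m(U_j)$. Put $X=n^{-1}\sum_{j\le n}f(U_j)\chi_j$, so that $L_n(w,h^{(M)})\ge c_0X$.

Exchangeability and Lemma 6.1 give $EX\ge c_0\alpha_n$. Since $\chi_j\le1$ and $f\le n$, we have $EX^2\le\alpha_n^2+\alpha_n$. The Paley–Zygmund inequality $\Pr(X\ge EX/2)\ge(EX)^2/(4EX^2)$ yields

$$\Pr\big(L_n(w,h^{(M)})\ge c_0^2\alpha_n/2\big)\ge\frac{c_0^2\alpha_n}{4(1+\alpha_n)} .$$

By (6.2), $\limsup_n\alpha_n\le C\eta_M$.

If $w$ is not thick, then $h$ is, and we must also treat $T_n$. Let $P_n=T_n\cap\{h>M/\gamma\}$. By Fubini's theorem,

$$\beta_n:=\int_{P_n}Z_m\,d\lambda=\int_Tw\varphi\,d\lambda,\qquad\varphi(s)=\int_{P_n}\frac{h(t)\mathbb 1\{s\in I_m(t)\}}{2\delta_m(t)}\,dt .$$

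By Lemma 3.2 and (3.1), $\varphi$ is bounded, so $\beta_n<\infty$. If $\varphi(s)>0$, then by (3.1) there is $t\in P_n$ with $s\in I_m(t)$ and $h(t)\ge\varphi(s)/3$. Lemma 6.2 then gives

$$\Pr\big(h^{(M)}(V_n(s))\ge\gamma\varphi(s)/3\big)\ge c .$$

Consequently $X'=\int_Tw\,(h^{(M)}(V_n)\wedge\varphi)\,d\lambda$ satisfies $0\le X'\le\beta_n$ and $EX'\ge c\beta_n$. Since $X'\le L_n(w,h^{(M)})$, (6.1) and (6.2) give $\limsup_n\beta_n\le C\eta_M$.

For integers $y$ with $16n\le y<16(n+1)$, Lemma 3.1(1) gives $Z_y\wedge y\le32(Z_m\wedge n)$. In both cases we have therefore shown that

$$\limsup_{y\to\infty}\int_{\{h>M/\gamma\}}(Z_y\wedge y)\,d\lambda\le C\eta_M .$$

On the complementary set, $Z_y\le(M/\gamma)w_y$, and these bounds are uniformly integrable by Lemma 3.1(3). Each $Z_y\wedge y$ is bounded and $\eta_M\to0$, so (2.2) follows.

*II. The SLLN implies (2.3).* Fix $\epsilon>0$ and choose $M$ with $\eta_M<c_0\epsilon$. Let $\Gamma_n=\{Z_m>\epsilon n\}$. We claim that for all $n$ from some $n_0$ on,

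$$\Gamma_n\subset H_n\cap\{h>M\}. \tag{6.3}$$

Indeed, $w_m/m\to0$ uniformly, so eventually $h>M$ on $\Gamma_n$. If $h$ is thick and $\Gamma_n$ meets $T_n$, Lemma 6.2 gives $n\lambda\{Z_n>\gamma\epsilon n/24\}\ge\gamma/16$. By part I and Lemma 3.1(4), this is impossible for large $n$. This proves (6.3).

For $n\ge n_0$, consider the event

$$\mathcal A_n=\{U_n\in\Gamma_n,\ W_n(U_n)\ge c_0w_m(U_n)\}.$$

On $\mathcal A_n$ we have $L_n(w,h^{(M)})>c_0\epsilon$. By (6.2), almost surely only finitely many $\mathcal A_n$ occur.

Lévy's extension of the Borel–Cantelli lemma [14, Theorem 12.15] says that, almost surely, adapted events occur finitely often exactly when their conditional probabilities given the past have a finite sum. Thus

$$\sum_{n\ge n_0}\int_{\Gamma_n}\mathbb 1\{W_n(t)\ge c_0w_m(t)\}\,dt<\infty\quad\text{a.s.}$$

The partial sum up to $N$ is at most $\sigma_N=\sum_{n_0\le n\le N}\lambda(\Gamma_n)$. By (6.3) and Lemma 6.1, its expectation is at least $c_0\sigma_N$. By (6.1), the full sum is at least $c_0\sigma_N/2$ with probability at least $c_0/2$. Hence $\sigma_N$ is bounded.

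Finally, $\{Z_y>\epsilon y\}\subset\Gamma_n$ for $16n\le y<16(n+1)$, by Lemma 3.1(1). This gives (2.3) and completes the proof of Theorem 2.1. $\square$

## 7. Special Score Functions

In this section constants may depend on the score function.

**Proof of Corollary 2.2:** The function $w$ is thick by Lemma 3.2. Take $h=|g|$. Summability of $wh$ is part of both laws for $L_n(w,h)$, so assume it. By symmetry it suffices to examine (2.2) and (2.3) on $(0,1/2]$. There, for large $n$,

$$c\,(t\vee n^{-1})^{p-1}\le w_n(t)\le C\,(t\vee n^{-1})^{p-1},$$

as one sees by treating $t\ge4/n$ and $t<4/n$ separately. Thus $Z_n\le Cwh$ on $[1/n,1/2]$. For each $\theta\in(0,1)$, splitting the integral at $\theta/n$ gives

$$\int_0^{1/n}(Z_n\wedge n)\,d\lambda\le\theta+C_\theta\int_0^{1/n}wh\,d\lambda .$$

The left side therefore tends to zero, and (2.2) holds.

If $p\le1$, then $Z_n\le Cwh$ on all of $(0,1/2]$, which gives (2.3) there. If $p>1$, then $Z_n$ is comparable to $wh+n^{1-p}h$. In this case (2.3) on $(0,1/2]$ is equivalent to

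$$\sum_n\lambda\{t\le1/2:h(t)>\epsilon n^p\}<\infty\quad\text{for every }\epsilon>0,$$

that is, to $\int_0^{1/2}h^{1/p}d\lambda<\infty$. Apply Theorem 2.1. $\square$

**Proof of Corollary 2.3:** Take $w=J$, which is thick, and $h=g$. We have $\delta_n\le n^{-1/2}$ on $T$, and $\delta_n$ is at least a constant multiple of $n^{-1/2}$ near $[\alpha,\beta]$. Hence, for some $c>0$ and all large $n$,

$$\tfrac14\,g\,\mathbb 1\{\Delta\le cn^{-1/2}\}\le Z_n\le g\,\mathbb 1\{\Delta\le n^{-1/2}\}. \tag{7.1}$$

On $[\alpha,\beta]$, condition (2.2) thus means that $g$ is summable. Off $[\alpha,\beta]$ we have $Z_n\to0$ pointwise, so (2.2) means that the integral of $Z_n\wedge n$ tends to zero. This gives (1), since the constant $c$ can be removed by rescaling $n$.

By (7.1), $Z_n\wedge n\le g\wedge\Delta^{-2}$. Summability of the right side therefore implies (2.2) and (2.3). Conversely, (7.1) gives $\{g\wedge\Delta^{-2}>Cn\}\subset\{Z_n>n\}$ for a suitable $C$ and large $n$. So (2.3) implies that $g\wedge\Delta^{-2}$ is summable. This proves (2). $\square$

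**Proof of Proposition 2.4:** Let

$$w(t)=|t-\tfrac12|^{-1/2}\quad(t\ne\tfrac12),\qquad w(\tfrac12)=0,$$

$$h=\sum_{k\ge2}4^k\mathbb 1_{S_k},\qquad S_k=\big(\tfrac12+4^{-k},\ \tfrac12+4^{-k}+k16^{-k}\big).$$

Then $\int_Twh\,d\lambda\le\sum_kk2^{-k}<\infty$. The average of $w$ over any interval centered at $t\ne1/2$ is at most $Cw(t)$. Hence $Z_n\le Cwh$, and (2.2) and (2.3) hold.

Put $n_k=16^k$. With probability at least $1-e^{-k}$, one of the first $n_k$ observations lies in $S_k$. By the central limit theorem, the probability of

$$\mathbb G_{n_k}\big(\tfrac12+2\cdot4^{-k}\big)<\tfrac12<\mathbb G_{2n_k}\big(\tfrac12\big)$$

tends to $\Pr(\zeta_1<-2,\ \zeta_1+\zeta_2>0)>0$, where $\zeta_1,\zeta_2$ are independent $N(0,1/4)$. So, with positive probability, both events occur for infinitely many $k$.

For such a $k$, fix an observation in $S_k$ among the first $n_k$, and let $R_n$ be its rank at time $n$. The sequence $R_n-n/2$ lies in $\frac12\mathbb Z$ and moves by $\pm\frac12$. It is negative at $n_k$ and positive at $2n_k$, so it vanishes at some intermediate $n$. At that time the observation contributes

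$$4^k\int_{1/2-1/n}^{1/2}w\,d\lambda=2\cdot4^kn^{-1/2}\ge1$$

to $L_n(w,h^{(M)})$, provided that $4^k>M$. Thus, for every $M$, we have $\limsup_nL_n(w,h^{(M)})\ge1$ with positive probability.

The SLLN would imply (6.2) almost surely, since that step uses only Lemma 4.1. Choosing $M$ with $\eta_M<1$ gives a contradiction. $\square$
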